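\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{\Large\bf Size-independent stability of nonlinear distributed moving horizon estimation: An exact condition for bounded-degree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study non-iterative distributed moving horizon estimation for nonlinear networks with convex state constraints, disturbances and measurement noise. The couplings are assumed to be Lipschitz, of any strength, and the overall plant is assumed to be exponentially detectable. The method solves local problems to global optimality on the clusters of several staggered partitions, and feeds the averaged estimates back into the arrival costs. First, we prove robust exponential stability when the window is long enough and the partitions cut little of the coupling on average. The rate can be brought arbitrarily close to that of any centralized estimator, and the noise gain is then within an absolute factor of the constant in its error bound. Next, we show that on a class of bounded-degree graphs, clusters of size independent of the network suffice for all plants with given coupling and detectability constants, whatever these constants are, if and only if the class is uniformly locally amenable. Grids, trees and planar graphs qualify. On every other class, there are such plants on which no estimator with a prescribed communication range reduces the worst-case error by a prescribed time. On grids and trees, the range used by the method has the optimal order in the detectability constant.
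\end{abstract}

\noindent{\bf Keywords:} Distributed state estimation, moving horizon estimation, nonlinear detectability, robust stability, uniform local amenability

\section{Introduction}
Partition-based estimation assigns the states of a large plant to local estimators, each of which solves a small problem and communicates with nearby estimators. The architecture is meant to scale. Its guarantees should therefore survive the addition of subsystems: the size of the local problems, the communication range, the convergence rate and the noise gain should all be independent of the size of the network. This paper determines when such guarantees are possible for constrained nonlinear plants.

Distributed moving horizon estimation (DMHE) is a natural method for these plants. In \cite{farina2010,farina2024}, non-iterative schemes were developed for linear systems, and convergence of the noise-free error was derived from conditions on the weights together with a Schur condition that depends on the partition. In \cite{schneider,li2023}, linear schemes that iterate within each sampling period were analyzed. Nonlinear designs were given in \cite{farina2011}, under conditions on the weights, and in \cite{zhang}, with the help of auxiliary observers. Our starting point is the work of Li and Yin \cite{liyin}, who derived recursive arrival costs for a non-iterative scheme. Their Theorem~1 asserts that the estimation error tends to zero if the plant is linear and noise-free, a matrix inequality restricting the couplings holds, and a global matrix has spectral radius below one. It gives no rate or noise gain. Stability for nonlinear plants is left there as future work.

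More is known in the centralized case. Exponential detectability, expressed as incremental input/output-to-state stability (i-IOSS), makes discounted moving horizon estimation robustly exponentially stable for long windows \cite{knufer,schiller}, and detectability is necessary for robust estimation \cite{allan}. In \cite{gatke}, exponential i-IOSS of a network was recently deduced from small-gain conditions. For linear problems, centralized solutions have been approximated by local ones for banded systems \cite{haber} and on graphs of subexponential growth \cite{shin2022}. We are not aware of a published result that passes from detectability of a nonlinear network to a size-independent distributed estimator without restricting the coupling strength.

We address this question in four steps, always for Lipschitz couplings, convex state constraints and an exponentially detectable plant: 1) we formulate a DMHE scheme on staggered partitions and prove robust exponential stability under one explicit inequality on the window and the partitions (Theorem~\ref{th:main}); 2) under i-IOSS and a slightly stronger inequality, we show that the influence of noise also decays exponentially with graph distance (Theorem~\ref{th:local}); 3) for classes of bounded-degree graphs, we prove that clusters of bounded size always suffice exactly when the class is uniformly locally amenable, and that otherwise every estimator of bounded range fails on some plant (Theorem~\ref{th:exact}); 4) on grids and trees, we give explicit partitions and a lower bound of matching order on the range (Theorem~\ref{th:range}).

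Every plant admitted by \cite[Theorem~1]{liyin} satisfies our assumptions on the plant (Remark~\ref{rem:compare}). The estimator, however, is modified, and we make no new claim about the algorithm of \cite{liyin} itself. In particular, a local problem may contain several subsystems. Theorem~\ref{th:range} shows that some enlargement of the range is unavoidable.

Several tools come from earlier work. Discounted costs and their comparison with a detectability estimate are from \cite{knufer,schiller}. Staggered partitions are the shifting technique of \cite{hochbaum,baker}, and overlapping subproblems are familiar from Schwarz methods \cite{shin2020}. Uniform local amenability was introduced in \cite{brodzki}, and its link to random partitions is due to \cite{romero,elek}. The impossibility proof uses sparse parity checks \cite{gallager} and adapts Kun's use of the local lemma to remove short cycles from powers of expanding graphs \cite{kun}.

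\section{Preliminaries}
\subsection{Notation}
$\|z\|$ is the Euclidean norm, $\|z\|_P^2=z^{\mathrm T}Pz$, and $\mathrm{col}\{\cdot\}$ stacks vectors. For $x=\mathrm{col}\{x^1,\ldots,x^n\}$ and an index set $S$, the vector $x^S$ collects the blocks indexed by $S$. The vector $[z^S,x]$ equals $z$ on $S$ and $x$ elsewhere. Graphs are finite, simple and undirected.

\subsection{System description}
Let $G$ be a graph on $\mathbb I=\{1,\ldots,n\}$, with graph distance $\dist$. A \emph{plant on $G$} is a system
\begin{equation}\label{plant}
x^i_{k+1}=f_i(x_k)+w^i_k,\qquad y^i_k=h_i(x^i_k)+v^i_k,\qquad x_k^i\in\mathbb X^i,\quad i\in\mathbb I,
\end{equation}
where $f_i$ depends only on the states of $i$ and its neighbors. The maps $f_i,h_i$ are continuous, and the sets $\mathbb X^i$ are nonempty, closed and convex. We write $f,h$ for the stacked maps and $\mathbb X=\prod_i\mathbb X^i$. Positive-definite weights $Q=\mathrm{diag}\{Q_i\}$ and $R=\mathrm{diag}\{R_i\}$ are fixed together with the plant.

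\begin{assumption}\label{as:lip}
There are numbers $\gamma_{il}\geq0$, which vanish unless $i$ and $l$ are adjacent, such that
\[
\|f_i(x)-f_i(z)\|^2_{Q_i^{-1}}\leq\sum_{l\neq i}\gamma_{il}\|x^l-z^l\|^2
\quad\text{for all $x,z\in\mathbb X$ with $x^i=z^i$},
\]
and $\sum_i\gamma_{il}\leq\bar\gamma$ for all $l$.
\end{assumption}
The constant $\bar\gamma$ need not be small. The assumption holds for linear plants, and for continuously differentiable plants with compact $\mathbb X$.

\subsection{Problem formulation}
An \emph{estimator} maps an initial guess $\bar x_0\in\mathbb X$ and the outputs $y_0,\ldots,y_k$ to an estimate $\hat x_k$. It has \emph{range} $r\in\mathbb N$ if $\hat x^i_k$ depends only on $\bar x_0$ and on the outputs of the subsystems $l$ with $\dist(i,l)\leq rk$. This covers every scheme in which information travels at most $r$ edges per sampling period. There is no restriction on memory, computation, message length or knowledge of the model.

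We seek an exponential error bound whose constants are independent of $n$, achieved with local problems and a range that are also independent of $n$.

\subsection{Centralized estimation and detectability}
\begin{assumption}\label{as:det}
There are $c\geq1$ and $\lambda\in(0,1)$ such that any two sequences $x_0,\ldots,x_k$ and $z_0,\ldots,z_k$ in $\mathbb X$, with $w_j=x_{j+1}-f(x_j)$ and $\omega_j=z_{j+1}-f(z_j)$, satisfy
\begin{align}\label{det}
\|x_k-z_k\|^2\leq c\Big(&\lambda^k\|x_0-z_0\|^2+\sum_{j=0}^{k-1}\lambda^{k-1-j}\big(\|w_j\|_{Q^{-1}}^2+\|\omega_j\|_{Q^{-1}}^2\big)\nonumber\\
&+\sum_{j=0}^k\lambda^{k-j}\|h(x_j)-h(z_j)\|^2_{R^{-1}}\Big).
\end{align}
\end{assumption}
The standard necessity argument (cf.\ \cite{allan}) shows that even a centralized estimator needs this assumption.

\begin{proposition}\label{pr:nec}
Let $c'\geq1$ and $\lambda\in(0,1)$. Suppose that some estimator satisfies
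\[
\|x_k-\hat x_k\|^2\leq c'\Big(\lambda^k\|x_0-\bar x_0\|^2+\sum_{j=0}^{k-1}\lambda^{k-1-j}\|w_j\|^2_{Q^{-1}}+\sum_{j=0}^k\lambda^{k-j}\|v_j\|^2_{R^{-1}}\Big)
\]
for all trajectories of \eqref{plant} and all $\bar x_0\in\mathbb X$. Then Assumption~\ref{as:det} holds with $c=2c'$.
\end{proposition}
\begin{proof}
Give the estimator the data $\bar x_0=z_0$ and $y_j=h(z_j)$. These outputs are produced by $z$ with zero measurement noise, and by $x$ with $v_j=h(z_j)-h(x_j)$. Apply the bound to both, and use $\|x_k-z_k\|^2\leq2\|x_k-\hat x_k\|^2+2\|z_k-\hat x_k\|^2$.
\end{proof}

Among the stability results, only Theorem~\ref{th:local} requires exponential i-IOSS, which we state as follows. It implies Assumption~\ref{as:det} with the same constants.

\begin{assumption}\label{as:ioss}
Inequality \eqref{det} holds with $\frac12\|w_j-\omega_j\|^2_{Q^{-1}}$ in place of $\|w_j\|_{Q^{-1}}^2+\|\omega_j\|_{Q^{-1}}^2$.
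\end{assumption}

\section{Distributed moving horizon estimation for nonlinear systems}
In this section, the local problems are constructed and combined into an algorithm. Assumptions~\ref{as:lip} and~\ref{as:det} are in force here and in Section~\ref{sec:stab}.

\subsection{Construction of local objective functions}
Let $\mathcal P_1,\ldots,\mathcal P_M$ be partitions of $\mathbb I$ into connected sets, called \emph{clusters}, and let $\pi_1,\ldots,\pi_M>0$ sum to one. For a cluster $S$ and $l\in S$, put $b_l^S=\sum_{i\notin S}\gamma_{il}$. We write $b_{l,p}=b^S_l$ when $l\in S\in\mathcal P_p$. The average coupling cut by the partitions is
\begin{equation}\label{eps}
\varepsilon=\max_{l\in\mathbb I}\sum_{p=1}^M\pi_p\,b_{l,p}.
\end{equation}
If, for each edge, the partitions that cut it have total weight at most $\eta$, then $\varepsilon\leq\bar\gamma\eta$. Thus $\varepsilon$ can be small even when all couplings are strong.

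Fix a window length $N\geq1$ and set $\hat x_0=\bar x_0$. At instant $k\geq1$, let $\tau=\max\{0,k-N\}$. The estimates $\hat x_\tau,\ldots,\hat x_{k-1}$ are already available. The objective of cluster $S$ is
\begin{align}\label{cost}
\Phi^S_k=\sum_{i\in S}\Big(&\lambda^{k-\tau}\|z^i_\tau-\hat x^i_\tau\|^2_{\Pi_{i,\tau}}
+\sum_{j=\tau}^{k}\lambda^{k-j}\|\hat v^i_j\|^2_{R_i^{-1}}\nonumber\\
&+\sum_{j=\tau}^{k-1}\lambda^{k-1-j}\big(\|\hat w^i_j\|^2_{Q_i^{-1}}+b_i^S\|z_j^i-\hat x^i_j\|^2\big)\Big).
\end{align}
The term with $b_i^S$ charges a cluster for moving a state that other clusters treat as known. The first term is the arrival cost. Its weights may be generated by any local recursion for which
\begin{equation}\label{weights}
I\leq\Pi_{i,k}\leq\mu I
\end{equation}
with a constant $\mu$. One choice is $\Pi_{i,k}=I$. Another is $\Pi_{i,k}=I+P_{i,k}^{-1}$, where $P_{i,k}$ follows the Riccati-type recursion of \cite{liyin}. That recursion gives $P_{i,k}\geq Q_i$ for $k\geq1$, also in its linearized form.

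\subsection{Formulation of the local estimators}
Cluster $S$ computes a global minimizer of
\begin{subequations}\label{mhe}
\begin{align}
\min_{z^S_\tau,\ldots,z^S_k}\Phi^S_k\quad\text{s.t.}\quad
&z^i_{j+1}=f_i([z^S_j,\hat x_j])+\hat w^i_j,&&i\in S,\ \tau\leq j<k,\\
&y^i_j=h_i(z^i_j)+\hat v_j^i,\quad z^i_j\in\mathbb X^i,&&i\in S,\ \tau\leq j\leq k,
\end{align}
\end{subequations}
with ties broken by a fixed rule. A minimizer exists, because the cost is continuous and a bound on it bounds $z^S_\tau,z^S_{\tau+1},\ldots,z^S_k$ in turn. Let $z_{j|k,p}\in\mathbb X$ be the concatenation of the minimizers of the clusters in $\mathcal P_p$. The estimates are
\begin{equation}\label{avg}
\hat x_{j|k}=\sum_{p=1}^M\pi_p\,z_{j|k,p},\qquad \hat x_k=\hat x_{k|k}.
\end{equation}
They belong to $\mathbb X$ by convexity. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[h]
\caption{DMHE on staggered partitions}\label{alg}
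At each instant $k\geq1$, the following steps are performed once:
\begin{enumerate}
\item Each cluster collects $y^i_k$ from its members, and $\hat x^l_{k-1}$ from its members and their neighbors.
\item All clusters solve \eqref{mhe} in parallel and return the solutions to their members.
\item Each subsystem forms its block of \eqref{avg} and updates its arrival weight.
\end{enumerate}
\end{algorithm}

Let $r$ be one plus the largest distance between two members of a common cluster. By induction on $k$, the algorithm has range $r$. Suppose that the clusters have at most $K$ members and that $G$ has degree at most $\Delta$. Then $r\leq K$. Moreover, a subsystem lies in at most $(\Delta+1)^{2K}$ distinct clusters, since each is traced out by a walk of $2K$ steps with pauses allowed. Problem \eqref{mhe} does not depend on $p$, so this also bounds the number of problems in which a subsystem takes part.

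\section{Stability analysis}\label{sec:stab}
In this section, we bound the optimal costs, then the overall error, and finally the error of each subsystem. We begin with a lemma on scalar sequences.

\begin{lemma}\label{le:rec}
Let $0<\lambda<\rho<1$, $a\geq1$, $g\geq0$, and $\vartheta=a(\lambda/\rho)^N+g/(\rho-\lambda)<1$. Let $u_k,d_k\geq0$ satisfy $d_{k+1}\geq\rho d_k$ and, for $k\geq1$ and $\tau=\max\{0,k-N\}$,
\[
u_k\leq U_k:=a\lambda^{k-\tau}u_\tau+g\sum_{j=\tau}^{k-1}\lambda^{k-1-j}u_j+d_k.
\]
Then $U_k\leq(a\rho^ku_0+d_k)/(1-\vartheta)$ for all $k\geq1$.
\end{lemma}
\begin{proof}
Denote the claimed bound by $F_k$. Then $u_0\leq F_0$, and $F_j\leq\rho^{j-k}F_k$ for $j\leq k$. Suppose that $u_j\leq F_j$ for all $j<k$. The middle term of $U_k$ is at most $gF_k/(\rho-\lambda)$. The first term is at most $a\rho^ku_0$ if $k\leq N$, and at most $a(\lambda/\rho)^NF_k$ otherwise. Hence $U_k\leq a\rho^ku_0+d_k+\vartheta F_k=F_k$.
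\end{proof}

Define $e_k=x_k-\hat x_k$ and $e_{j|k}=x_j-\hat x_{j|k}$. For $S\subseteq\mathbb I$, let
\begin{gather*}
W_k^S=\sum_{i\in S}\sum_{j=\tau}^{k-1}\lambda^{k-1-j}\|w^i_j\|^2_{Q_i^{-1}},\qquad
V_k^S=\sum_{i\in S}\sum_{j=\tau}^{k}\lambda^{k-j}\|v^i_j\|^2_{R_i^{-1}},\\
I^S_j=\sum_{i\in S}\sum_{l\notin S}\gamma_{il}\|e_j^l\|^2,\qquad O^S_j=\sum_{l\in S}b_l^S\|e^l_j\|^2.
\end{gather*}
Each cut coupling enters one cluster and leaves another, so
\begin{equation}\label{inout}
\sum_{S\in\mathcal P_p}I_j^S=\sum_{S\in\mathcal P_p}O_j^S=\sum_{l\in\mathbb I}b_{l,p}\|e^l_j\|^2 .
\end{equation}

\begin{proposition}\label{pr:cost}
The optimal value of \eqref{mhe} satisfies
\[
\Phi_k^{S,*}\leq\mu\lambda^{k-\tau}\|e_\tau^S\|^2+2W_k^S+V_k^S+\sum_{j=\tau}^{k-1}\lambda^{k-1-j}\big(2I^S_j+O^S_j\big).
\]
\end{proposition}
\begin{proof}
The true states $z_j^S=x_j^S$ are feasible, with $\hat v^i_j=v^i_j$ and $\hat w_j^i=w_j^i+f_i(x_j)-f_i([x_j^S,\hat x_j])$. Assumption~\ref{as:lip} gives
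\[
\sum_{i\in S}\|\hat w^i_j\|^2_{Q_i^{-1}}\leq2\sum_{i\in S}\|w^i_j\|^2_{Q_i^{-1}}+2I^S_j.
\]
Insert this and \eqref{weights} into \eqref{cost}.
\end{proof}

For $\rho\in(\lambda,1)$, introduce
\begin{gather}
\theta=2c(1+\mu)\Big(\frac\lambda\rho\Big)^N+\frac{6c\,\varepsilon}{\rho-\lambda},\label{theta}\\
D^i_k=\sum_{j=0}^{k-1}\rho^{k-1-j}\|w^i_j\|^2_{Q_i^{-1}}+\sum_{j=0}^{k}\rho^{k-j}\|v^i_j\|^2_{R_i^{-1}},\qquad D_k=\sum_{i\in\mathbb I}D_k^i.\nonumber
\end{gather}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:lip} and~\ref{as:det} and the bounds \eqref{weights} hold, and let $\theta<1$. For every trajectory of \eqref{plant} and every $\bar x_0\in\mathbb X$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{rges}
\lambda^{k-s}\|e_{s|k}\|^2\leq\frac{c}{1-\theta}\Big(2(1+\mu)\rho^k\|e_0\|^2+5D_k\Big),\qquad k\geq1,\quad\tau\leq s\leq k.
\end{equation}
In particular, if
\begin{equation}\label{design}
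N\geq\frac{\ln(8c(1+\mu))}{\ln(\rho/\lambda)}\qquad\text{and}\qquad\varepsilon\leq\frac{\rho-\lambda}{24c},
\end{equation}
then
\begin{equation}\label{simple}
\|e_k\|^2\leq4c(1+\mu)\rho^k\|e_0\|^2+10c\,D_k .
\end{equation}
\end{theorem}
\begin{proof}
Fix $k$ and $p$, and write $z_j=z_{j|k,p}$. We regard this sequence as a trajectory of the whole plant, with disturbance $\omega_j=z_{j+1}-f(z_j)$. For $i\in S\in\mathcal P_p$,
\[
\omega^i_j=\hat w^i_j+f_i([z_j^S,\hat x_j])-f_i(z_j).
\]
Applying Assumption~\ref{as:lip} and summing over $i$ gives
\[
\|\omega_j\|^2_{Q^{-1}}\leq2\|\hat w_j\|^2_{Q^{-1}}+2\sum_{l\in\mathbb I}b_{l,p}\|z^l_j-\hat x^l_j\|^2 .
\]
In addition,
\begin{align*}
\|x_\tau-z_\tau\|^2&\leq2\|e_\tau\|^2+2\sum_{i\in\mathbb I}\|z^i_\tau-\hat x^i_\tau\|^2_{\Pi_{i,\tau}},\\
\|h(x_j)-h(z_j)\|^2_{R^{-1}}&\leq2\|v_j\|^2_{R^{-1}}+2\|\hat v_j\|^2_{R^{-1}}.
\end{align*}
Every term on these right-hand sides that involves the minimizers is twice a term of \eqref{cost}, up to the discount factor. Apply \eqref{det} on the interval from $\tau$ to $s$, multiply by $\lambda^{k-s}$, and extend the sums to the full window. With Proposition~\ref{pr:cost} and \eqref{inout}, we obtain
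\begin{align*}
\lambda^{k-s}\|x_s-z_s\|^2
&\leq c\Big(2\lambda^{k-\tau}\|e_\tau\|^2+W_k^{\mathbb I}+2V_k^{\mathbb I}+2\sum_{S\in\mathcal P_p}\Phi_k^{S,*}\Big)\\
&\leq c\Big(2(1+\mu)\lambda^{k-\tau}\|e_\tau\|^2+5W_k^{\mathbb I}+4V_k^{\mathbb I}+6\sum_{j=\tau}^{k-1}\lambda^{k-1-j}\sum_{l\in\mathbb I}b_{l,p}\|e_j^l\|^2\Big).
\end{align*}
All partitions use the same past estimates, so the last expression depends on $p$ only through $b_{l,p}$. Average over $p$ with the weights $\pi_p$. Convexity of the squared norm, \eqref{eps}, and $W_k^{\mathbb I}+V_k^{\mathbb I}\leq D_k$ yield
\begin{equation}\label{rec}
\lambda^{k-s}\|e_{s|k}\|^2\leq2c(1+\mu)\lambda^{k-\tau}\|e_\tau\|^2+6c\varepsilon\sum_{j=\tau}^{k-1}\lambda^{k-1-j}\|e_j\|^2+5cD_k.
\end{equation}
For $s=k$, this is the hypothesis of Lemma~\ref{le:rec} with $u_k=\|e_k\|^2$, $d_k=5cD_k$ and $\vartheta=\theta$. The lemma bounds the right-hand side of \eqref{rec}, which proves \eqref{rges} for every $s$. Under \eqref{design}, each term of \eqref{theta} is at most $1/4$, and \eqref{simple} follows.
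\end{proof}

The bound \eqref{simple} controls the sum of the squared local errors. The next result controls each of them.

\begin{theorem}\label{th:local}
Let Assumptions~\ref{as:lip} and~\ref{as:ioss} and the bounds \eqref{weights} hold, and let $\theta<1/3$. Then, for every $i\in\mathbb I$ and $k\geq1$, Algorithm~\ref{alg} satisfies
\[
\|e^i_k\|^2\leq\frac{3c}{1-3\theta}\sum_{l\in\mathbb I}2^{-\dist(i,l)/r}\Big(2(1+\mu)\rho^k\|e_0^l\|^2+5D^l_k\Big).
\]
\end{theorem}
\begin{proof}
Fix a cluster $S$ with minimizer $z^S$. Put $\zeta_j=[z_j^S,x_j]$ and $\omega_j=\zeta_{j+1}-f(\zeta_j)$. Then
\[
w^l_j-\omega^l_j=\begin{cases}
w^l_j-\hat w^l_j+f_l(\zeta_j)-f_l([z_j^S,\hat x_j]),&l\in S,\\
f_l(\zeta_j)-f_l(x_j),&l\notin S.
\end{cases}
\]
Assumption~\ref{as:lip} and $\|z^l_j-x^l_j\|^2\leq2\|z^l_j-\hat x^l_j\|^2+2\|e^l_j\|^2$ give
\[
\tfrac12\|w_j-\omega_j\|^2_{Q^{-1}}\leq\sum_{l\in S}\Big(\tfrac32\|w_j^l\|^2_{Q_l^{-1}}+\tfrac32\|\hat w_j^l\|^2_{Q_l^{-1}}+b_l^S\|z_j^l-\hat x_j^l\|^2\Big)+\tfrac32I_j^S+O^S_j.
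\]
Apply Assumption~\ref{as:ioss} to $x$ and $\zeta$, which agree outside $S$. Split the initial and output terms as in the proof of Theorem~\ref{th:main}. The terms involving the minimizer sum to at most $2\Phi_k^{S,*}$, so Proposition~\ref{pr:cost} yields
\begin{equation}\label{cluster}
\|x^S_k-z^S_k\|^2\leq c\Big(2(1+\mu)\lambda^{k-\tau}\|e^S_\tau\|^2+\tfrac{11}2W_k^S+4V_k^S+\sum_{j=\tau}^{k-1}\lambda^{k-1-j}\big(\tfrac{11}2I^S_j+3O_j^S\big)\Big).
\end{equation}
Let $\varphi_l=2^{-\dist(i,l)/r}$, $\varphi_S=\max_{l\in S}\varphi_l$, and $u_k=\sum_l\varphi_l\|e^l_k\|^2$. We have $\varphi_S\leq2\varphi_l$ whenever $l$ is in $S$ or adjacent to $S$. Hence $\sum_{S\in\mathcal P_p}\varphi_SI^S_j$ and $\sum_{S\in\mathcal P_p}\varphi_SO^S_j$ are both at most $2\sum_l\varphi_lb_{l,p}\|e^l_j\|^2$. Multiply \eqref{cluster} by $\varphi_S$, sum over $S\in\mathcal P_p$, and average over $p$:
\[
u_k\leq4c(1+\mu)\lambda^{k-\tau}u_\tau+17c\varepsilon\sum_{j=\tau}^{k-1}\lambda^{k-1-j}u_j+11c\sum_l\varphi_lD^l_k.
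\]
Each coefficient is at most three times the corresponding one in \eqref{rec}. Lemma~\ref{le:rec} therefore applies with $\vartheta=3\theta$. Finally, $\|e^i_k\|^2\leq u_k$.
\end{proof}

\begin{remark}\label{rem:compare}
A linear plant with detectable $(A,C)$ satisfies Assumption~\ref{as:det}, by Proposition~\ref{pr:nec} applied to a Luenberger observer. The spectral condition of \cite[Theorem~1]{liyin} implies detectability. Indeed, let $A\xi=s\xi$, $C\xi=0$ and $\xi\neq0$, and put $E=\mathrm{col}\{\xi,s\xi,\ldots,s^{N-1}\xi\}$. The matrices in the proof of that theorem satisfy $O\xi+\Gamma E=0$ and $M_1\xi+M_2E=sE$. Thus $s$ is an eigenvalue of $M_2-M_1(O^{\mathrm T}O)^{-1}O^{\mathrm T}\Gamma$, and so $|s|<1$.
\end{remark}

\begin{remark}
If every cluster is a single subsystem, as in \cite{liyin}, then $\varepsilon\leq\bar\gamma$. Theorem~\ref{th:main} then applies to nonlinear plants with $6c\bar\gamma<1-\lambda$, for suitable $\rho$ and $N$. Larger, staggered clusters remove this restriction. By Proposition~\ref{pr:nec}, a centralized estimator with constants $(c',\lambda)$ is matched under \eqref{design} at any rate $\rho\in(\lambda,1)$, with coefficient $20c'$ on $D_k$.
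\end{remark}

\section{Networks that admit size-independent estimation}
Condition \eqref{design} can always be met by taking the components of $G$ as clusters, which amounts to centralized estimation. In this section, we determine when clusters of bounded size suffice.

Let $\mathcal G$ be a class of graphs of degree at most $\Delta$, where $\Delta\geq1$. We call $\mathcal G$ \emph{uniformly locally amenable} (ULA; cf.\ \cite{brodzki,elek}) if for every $\delta>0$ there is a $K$ with the following property. Every nonempty induced subgraph $H$ of a graph in $\mathcal G$ has a vertex set $S$ such that $1\leq|S|\leq K$ and at most $\delta|S|$ edges of $H$ leave $S$. Grids of fixed dimension, and trees and planar graphs of bounded degree, are ULA; for planar graphs this follows from the separator theorem \cite{lipton,elek}. Expander families are not ULA.

\subsection{Construction of partitions}
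The following lemma is known \cite{romero,elek}. A short proof is included for completeness.

\begin{lemma}\label{le:part}
If $\mathcal G$ is ULA, then for every $\eta>0$ there is a $K$ such that each $G\in\mathcal G$ has weighted partitions into clusters of at most $K$ vertices that cut every edge with total weight at most $\eta$.
\end{lemma}
\begin{proof}
Put $B=\exp(4\Delta/\eta)$ and $\delta=\eta/(4B)$, and take $K$ from the definition. Isolated vertices can be ignored. By the minimax theorem and continuity, it suffices to consider positive edge costs $a_e$ with sum one, and to find one partition whose cut edges cost at most $\eta$.

Let $u_i=\max_{e\ni i}a_e$, so that $\sum_iu_i\leq2$. Assign $i$ to layer $\lfloor\log_Bu_i+s\rfloor$, with $s$ uniform in $[0,1)$. An edge $\{i,l\}$ with $u_i\leq u_l$ costs at most $u_i$. It joins different layers with probability at most $\log_B(u_l/u_i)\leq u_l/(u_i\ln B)$. For some $s$, the edges between layers therefore cost at most $2\Delta/\ln B=\eta/2$.

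In each layer $H$, repeatedly remove a set $S$ supplied by the ULA property. This cuts at most $\delta|H|$ edges, each of cost at most $B\min_{i\in H}u_i$. Over all layers the cost is at most $2\delta B=\eta/2$. Splitting the sets into connected components cuts no further edges.
\end{proof}

\subsection{Detectable plants with parity measurements}
We next construct the plants used in the lower bounds. Let $H$ be an induced subgraph of $G$ of degree at most $\Delta$, and let $t\geq1$. Denote by $\mathcal B_i$ the ball of radius $t$ about $i$ in $H$. It has at most $\nu=(\Delta+1)^t$ vertices. Give each $i\in H$ a finite list of \emph{checks}, which are subsets of $\mathcal B_i$ with at most three elements. We say that $i$ \emph{detects} a set $S$ if $i\in S$ and some check of $i$ meets $S$ in an odd number of vertices. Choose also scales $\sigma_i>0$ with $\sigma_i^2\leq2\sigma_l^2$ whenever $l\in\mathcal B_i$.

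The associated \emph{parity plant} has states $x^i=\sigma_i\xi^i$, where $\xi^i=(\xi^i_l)_{l\in\mathcal B_i}$ is constrained to $[-1,1]^{\mathcal B_i}$. For $l\in\mathcal B_i\setminus\{i\}$, let $u(i,l)$ be a neighbor of $i$ on a shortest path to $l$ in $H$, and let $u(i,i)=i$. Define $f(x)=Ax$ and $h_i(x^i)=\sigma_ig_i(\xi^i)$ by
\begin{equation}\label{parity}
(Ax)^i_l=\sigma_i\,\xi_l^{u(i,l)},\qquad
g_i(\xi^i)=\mathrm{col}\Big\{|\xi^i_i|,\ \big(\xi^i_i(1-|\xi^i_l|)\big)_{l\in\mathcal B_i},\ \Big(\prod_{l\in T}\xi^i_l\Big)_{T}\Big\},
\end{equation}
where $T$ runs over the checks of $i$. Thus each subsystem holds one constant and relays the constants of nearby subsystems. Outside $H$, take $\mathbb X^i=\{0\}$, $f_i=0$ and $h_i=0$. The weights $Q$ and $R$ are identities.

Every sign vector $a\in\{-1,1\}^H$ gives an equilibrium $x(a)$, with $\xi^i_l=a_l$. At these equilibria, the output of subsystem $i$ depends only on the products $\prod_{l\in T}a_l$ over its own checks.

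\begin{proposition}\label{pr:parity}
Let $\kappa\geq1$, and suppose that
\begin{equation}\label{detect}
\sum_{i\in S}\sigma_i^2\leq\kappa\sum_{i\text{ detects }S}\sigma_i^2\qquad\text{for all }S\subseteq H.
\end{equation}
Then the parity plant satisfies Assumptions~\ref{as:lip} and~\ref{as:ioss} with $\bar\gamma=2\Delta$, $\lambda=1/2$ and $c=\kappa\,c_*(\Delta,t)$, where $c_*(\Delta,t)=6432\,\nu^2(t+1)2^t$.
\end{proposition}
\begin{proof}
The entries $(Ax)^i_l$ with $l\neq i$ are distinct coordinates of neighboring states, multiplied by factors of at most $\sqrt2$. Hence Assumption~\ref{as:lip} holds with $\gamma_{il}=2$ on the edges of $H$.

Similarly, $(A^jx)^i_l=(\sigma_i/\sigma_u)x^u_l$ for a vertex $u$ on a shortest path from $i$ to $l$, and $u=l$ once $j\geq t$. At most $\nu$ coordinates carry a given lower index $l$. Therefore
\begin{equation}\label{powers}
\|A^j\|^2\leq2\nu\quad(j\geq0),\qquad A^j=A^t\quad(j\geq t).
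\end{equation}

Take $x,z\in\mathbb X$, with $x^i=\sigma_i\xi^i$ and $z^i=\sigma_i\zeta^i$. Put
\[
d_l=\xi^l_l-\zeta^l_l,\qquad\chi^i_l=\xi^i_l-\zeta^i_l-d_l,\qquad q_i=\|g_i(\xi^i)-g_i(\zeta^i)\|,\qquad S=\{l:|d_l|>1\}.
\]
The $i$th block of $(I-A^t)(x-z)$ is $\sigma_i\chi^i$. We establish two claims.

\emph{Claim 1. Either $|d_i|\leq5q_i$, or $\xi^i_i$ and $\zeta^i_i$ have opposite signs and both moduli exceed $1/2$.}
If $\xi^i_i\zeta^i_i\geq0$, the first entry of $g_i$ gives $|d_i|\leq q_i$. Suppose that the signs are opposite and the smaller modulus is $s\leq1/2$. The second group of entries, with $l=i$, gives $q_i\geq s(1-s)\geq s/2$. Hence $|d_i|=\big||\xi^i_i|-|\zeta^i_i|\big|+2s\leq5q_i$.

\emph{Claim 2. If $i$ detects $S$, then $q_i^2+\|\chi^i\|^2\geq1/25$.}
Suppose instead that $q_i<1/5$ and $\|\chi^i\|<1/5$. Since $|d_i|>1$, the second alternative of Claim~1 holds. The second group of entries then gives
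\[
(1-|\xi^i_l|)+(1-|\zeta^i_l|)\leq2q_i<2/5\qquad\text{for all }l\in\mathcal B_i.
\]
If $\xi^i_l$ and $\zeta^i_l$ have equal signs, it follows that $|d_l|<3/5$. If they have opposite signs, then $|d_l|>7/5$. So the signs are opposite exactly when $l\in S$. For a check that meets $S$ oddly, the two products in \eqref{parity} have opposite signs and moduli greater than $(3/5)^3>1/5$. This contradicts $q_i<1/5$.

Let $Y=\sum_i\sigma_i^2(q_i^2+\|\chi^i\|^2)=\|h(x)-h(z)\|^2+\|(I-A^t)(x-z)\|^2$. Outside $S$, Claim~1 gives $d_i^2\leq25q_i^2$. On $S$, use $d_i^2\leq4$, then \eqref{detect}, and then Claim~2. Together these give $\sum_i\sigma_i^2d_i^2\leq100\kappa Y$. Since $\|A^t(x-z)\|^2\leq2\nu\sum_l\sigma_l^2d_l^2$, we obtain
\begin{equation}\label{static}
\|x-z\|^2\leq2\|A^t(x-z)\|^2+2\|(I-A^t)(x-z)\|^2\leq402\,\kappa\nu Y.
\end{equation}

For two trajectories, \eqref{powers} gives
\[
(I-A^t)(x_k-z_k)=(A^k-A^t)(x_0-z_0)+\sum_{j=0}^{k-1}(A^{k-1-j}-A^t)(w_j-\omega_j).
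\]
The matrix $A^j-A^t$ vanishes for $j\geq t$ and always has squared norm at most $8\nu$. At most $t+1$ terms are nonzero, so
\[
\|(I-A^t)(x_k-z_k)\|^2\leq8\nu(t+1)2^t\Big(2^{-k}\|x_0-z_0\|^2+\sum_{j=0}^{k-1}2^{-(k-1-j)}\|w_j-\omega_j\|^2\Big).
\]
Substitution into \eqref{static} at time $k$ proves Assumption~\ref{as:ioss}.
\end{proof}

\subsection{Choice of checks on expanding graphs}
We now need checks that determine the signs globally but reveal none of them locally. We use the following form of the Lov\'asz local lemma.

\begin{lemma}[\cite{alon}]\label{le:lll}
Consider finitely many events $E$, each determined by a nonempty set $\mathrm v(E)$ of variables from an independent family. Suppose that $x_E\in[0,1)$ and $\Pr(E)\leq x_E\prod_{E'}(1-x_{E'})$, where the product runs over the other events that share a variable with $E$. Then, with positive probability, none of the events occurs.
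\end{lemma}
The hypothesis holds if
\begin{equation}\label{lll}
\sum_{E:\,i\in\mathrm v(E)}2^{|\mathrm v(E)|}\Pr(E)\leq\tfrac12\qquad\text{for every variable }i.
\end{equation}
Indeed, take $x_E=2^{|\mathrm v(E)|}\Pr(E)$. The product is at least $\prod_{i\in\mathrm v(E)}\big(1-\sum_{E':\,i\in\mathrm v(E')}x_{E'}\big)\geq2^{-|\mathrm v(E)|}$.

\begin{proposition}\label{pr:checks}
For every $\delta\in(0,1]$ and $\Delta\geq1$, there are integers $t,m$ such that the following holds for every $L\geq1$. Let $H$ have degree at most $\Delta$. Suppose that more than $\delta|S|$ edges leave every vertex set $S$ with $1\leq|S|\leq(\Delta+1)^{2tL}$. Then each vertex $i$ can be given $m$ checks in $\mathcal B_i$ so that:
\begin{enumerate}
\item[(i)] every vertex set is detected by at least half of its elements;
\item[(ii)] for every family of at most $L$ checks and every vertex $l$, some vertex set $Z$ contains $l$ and meets each check of the family in an even number of vertices.
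\end{enumerate}
\end{proposition}
\begin{proof}
Put $\beta=1-\delta^2/(4\Delta^2)$, $\nu=(\Delta+1)^t$ and $m=\lceil2\log_2(20\nu^2)\rceil$. Since $m$ grows linearly in $t$, we can fix $t$, depending only on $\delta$ and $\Delta$, such that $12m\beta^t\leq1/5$.

\emph{Return probabilities.} Let $\Lambda$ be the Laplacian of $H$. The matrix $P=I-\Lambda/(2\Delta)$ is symmetric, stochastic and positive semidefinite. We use the usual Cheeger argument. Let $u$ be supported on at most $(\Delta+1)^{2tL}$ vertices. Integration over the level sets of $u^2$ and the Cauchy--Schwarz inequality give
\[
\delta\|u\|^2\leq\sum_{\text{edges }\{i,l\}}|u_i^2-u_l^2|\leq(u^{\mathrm T}\Lambda u)^{1/2}(2\Delta)^{1/2}\|u\|.
\]
Hence $0\leq u^{\mathrm T}Pu\leq\beta\|u\|^2$. For $j\leq2tL$, the principal submatrix of $P$ on a ball of radius $j$ thus has norm at most $\beta$. A walk of $j$ steps from $i$ stays in such a ball, so
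\begin{equation}\label{return}
P^j(i,i)\leq\beta^j\qquad(0\leq j\leq2tL).
\end{equation}

Give each vertex $i$ a list of $m$ ordered triples $(i,l',l'')$. All second and third entries are drawn independently from $P^t(i,\cdot)$. The draws at $i$ form one variable, also denoted by $i$. We exclude two kinds of events.

\emph{Poorly detected sets.} Say that $i\in S$ \emph{fails} for $S$ if, in each of its triples, exactly one of the two random entries lies in $S$. This has probability at most $2^{-m}$, independently over $i$. Call $S$ \emph{$t$-connected} if it is connected when vertices at distance at most $t$ in $H$ are joined. For each nonempty $t$-connected $S$, consider the event that more than half of its elements fail. It depends on the variables in $S$ and has probability at most $2^{|S|}2^{-m|S|/2}$. At most $\nu^{2s}$ such sets of size $s$ contain a given vertex, as one sees by walking around a spanning tree. The contribution to \eqref{lll} is therefore at most
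\[
\sum_{s\geq1}\big(4\nu^22^{-m/2}\big)^s\leq\sum_{s\geq1}5^{-s}=\tfrac14.
\]

\emph{Short cycles.} Triples are distinguished by their owner and their place in its list. Choose a cyclic sequence of $\ell$ distinct triples, $1\leq\ell\leq L$, with owners $i_1,\ldots,i_\ell$. In each, choose an entry position and a different exit position. Consider the event that the vertex at the exit of each triple equals the vertex at the entry of the next. Cyclic shifts are counted as one event. The event depends on at most $\ell$ variables.

The $\ell$ equalities involve disjoint pairs of positions and are thus independent. By symmetry of $P$, the $j$th has probability $P^{tn_j}(i_j,i_{j+1})$, where $i_{\ell+1}=i_1$ and $n_j\in\{0,1,2\}$ counts its random positions. Each triple has only one nonrandom position, so $\ell\leq\sum_jn_j\leq2\ell$. An event that involves the variable $i$ can be written with $i_1=i$. There are at most $(6m)^\ell$ choices of list places and positions. For each choice, summation over $i_2,\ldots,i_\ell$ gives at most $P^{t\sum_jn_j}(i,i)\leq\beta^{t\ell}$, by \eqref{return}. The contribution to \eqref{lll} is therefore at most $\sum_{\ell\geq1}(12m\beta^t)^\ell\leq1/4$.

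By Lemma~\ref{le:lll}, some outcome avoids all these events. Since there is no cycle of length one, each triple has three distinct vertices. We take the triples as checks. An element of $S$ that does not fail then detects $S$. Whether $i$ detects $S$ depends only on $S\cap\mathcal B_i$, so (i) follows by splitting $S$ into its $t$-connected components.

For (ii), take a nonempty family of at most $L$ checks. The incidence graph between these checks and their vertices is a forest. It has at least two leaves, and the leaves are vertices of $H$ because every check has degree three. Hence the sum modulo two of the indicator vectors of the checks has at least two nonzero entries. This applies to every nonempty subfamily, so the indicator of $\{l\}$ is not in the span of the family over $\mathbb F_2$. Some linear functional therefore vanishes on the family and equals one on that indicator. Its support is the required set $Z$. For the empty family, take $Z=\{l\}$.
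\end{proof}

\subsection{A necessary and sufficient condition}
Call a plant \emph{$(\bar\gamma,c,\lambda)$-admissible} if it is a plant on a graph in $\mathcal G$ and satisfies Assumptions~\ref{as:lip} and~\ref{as:det} with these constants.

\begin{theorem}\label{th:exact}
For a class $\mathcal G$ of graphs of bounded degree, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal G$ is ULA.
\item[(b)] For all $\bar\gamma>0$, $c,\mu\geq1$ and $0<\lambda<\rho<1$, there are $K$ and $N$ such that every $(\bar\gamma,c,\lambda)$-admissible plant has weighted partitions, with clusters of at most $K$ subsystems, for which Algorithm~\ref{alg} with window $N$ satisfies \eqref{simple}.
\item[(c)] For all $\bar\gamma>0$, $c\geq1$ and $\lambda\in(0,1)$, there are $r$ and $k$ such that every $(\bar\gamma,c,\lambda)$-admissible plant has an estimator of range $r$ with $\|x_k-\hat x_k\|\leq\frac12\|x_0-\bar x_0\|$ for all noise-free trajectories and all $\bar x_0\in\mathbb X$.
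\end{enumerate}
If (a) fails, there are fixed $\bar\gamma$ and $c$ with the following stronger property. For all $r$ and $k$, there is a $(\bar\gamma,c,1/2)$-admissible plant on which every estimator of range $r$ has
\begin{equation}\label{fail}
\|x_k-\hat x_k\|\geq\|x_0-\bar x_0\|>0
\end{equation}
for $\bar x_0=0$ and some noise-free trajectory. These plants satisfy Assumption~\ref{as:ioss}. They have linear dynamics, box constraints, uniformly bounded subsystem dimensions and uniformly Lipschitz output maps.
\end{theorem}
\begin{proof}
Assume (a). Apply Lemma~\ref{le:part} with $\eta=(\rho-\lambda)/(24c\bar\gamma)$, and choose $N$ by \eqref{design}. Since $\varepsilon\leq\bar\gamma\eta$, Theorem~\ref{th:main} gives (b).

Assume (b), and take $\Pi_{i,k}=I$, $\mu=1$ and any $\rho\in(\lambda,1)$. The algorithm has range $K$, and (c) holds for any $k$ with $8c\rho^k\leq1/4$.

It remains to prove the last assertion, which excludes (c) when (a) fails. If (a) fails, it fails for some $\delta\in(0,1]$. Take $t,m$ from Proposition~\ref{pr:checks}. Given $r$ and $k$, put $L=m(\Delta+1)^{rk}$. Some $G\in\mathcal G$ has a nonempty induced subgraph $H$ that satisfies the hypothesis of that proposition. Form the parity plant with the resulting checks and with $\sigma_i=1$. By property (i) and Proposition~\ref{pr:parity}, it satisfies Assumptions~\ref{as:lip} and~\ref{as:ioss} with $\bar\gamma=2\Delta$, $c=2c_*(\Delta,t)$ and $\lambda=1/2$. These constants do not depend on $r$ or $k$. The subsystem dimensions and the Lipschitz constants of the maps $h_i$ are bounded in terms of $\nu$ and $m$.

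Fix an estimator of range $r$, let $\bar x_0=0$, and let the plant rest at $x(a)$ with $a$ uniform in $\{-1,1\}^H$. For $i\in H$, the estimate $\hat x_k^i$ is a function of the products of $a$ over a fixed family of at most $L$ checks. For $l\in\mathcal B_i$, take $Z\ni l$ from property (ii). Reversing the signs on $Z$ is a bijection that preserves $\hat x^i_k$ and reverses $a_l$. The mean of $(a_l-(\hat x_k^i)_l)^2$ is therefore at least one. Summing over $i$ and $l$, the mean of $\|x(a)-\hat x_k\|^2$ is at least $\sum_{i\in H}|\mathcal B_i|$. This sum equals $\|x(a)\|^2$ for every $a$, so some $a$ satisfies \eqref{fail}.
\end{proof}

\section{Application to grid and tree networks}
\subsection{Explicit partitions}
Assume $\bar\gamma>0$, and let $M=\lceil24c\bar\gamma/(\rho-\lambda)\rceil$ and $\pi_p=1/M$. On a rectangular grid in $\mathbb Z^d$, let $\mathcal P_p$ cut each edge along which a coordinate passes from $s$ to $s+1$ with $s\equiv p\pmod M$. The clusters have at most $M^d$ subsystems, and $r\leq dM$. On a rooted tree of degree at most $\Delta$, let $\mathcal P_p$ cut the edges between depths $s$ and $s+1$ with $s\equiv p\pmod M$. The clusters have at most $(\Delta+1)^M$ subsystems, and $r\leq2M$.

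In both cases each edge is cut by exactly one partition. Hence $\varepsilon\leq\bar\gamma/M$, and \eqref{simple} holds for $N$ as in \eqref{design}. On a grid we also have $\sum_l2^{-\dist(i,l)/r}\leq(1+3r)^d$. Under Assumption~\ref{as:ioss}, with $M$ and $N$ increased until $\theta\leq1/6$, Theorem~\ref{th:local} therefore bounds the largest local error by the largest local initial error and noise level, with gains independent of $n$.

\subsection{A lower bound on the range}
For fixed $\bar\gamma$, $\lambda$, $\rho$ and $d$, the ranges above grow linearly in $c$. No estimator improves this order.

\begin{theorem}\label{th:range}
Let $\mathcal G$ contain graphs with arbitrarily long shortest paths. Let $c_0=c_*(2,1)$, $c\geq2c_0$, $\rho\in(0,1)$ and $C<\infty$. Suppose that every $(4,c,1/2)$-admissible plant has an estimator of range $r$ with $\|x_k-\hat x_k\|^2\leq C\rho^k\|x_0-\bar x_0\|^2$ for all $k$, all noise-free trajectories and all $\bar x_0\in\mathbb X$. Then $r\geq(1-\rho)c/c_0$.
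\end{theorem}
\begin{proof}
Put $\kappa=c/c_0\geq2$ and fix $k$. Let $H$ be a shortest path in a graph of $\mathcal G$, with vertices $1,\ldots,n'$, where $n'=rk+2$. Take $t=1$ and $\sigma_i^2=(1-1/\kappa)^{-i}$. Give each $i<n'$ the check $\{i,i+1\}$, and give $n'$ the check $\{n'\}$.

The right endpoint $i$ of each maximal interval of a set $S$ detects $S$. The sum of $\sigma_l^2$ over that interval is at most $\kappa\sigma_i^2$. Thus \eqref{detect} holds, and Proposition~\ref{pr:parity} shows that the parity plant is $(4,c,1/2)$-admissible.

Consider the two equilibria with all signs positive and all signs negative, and let $\bar x_0=0$. Their outputs differ only at $n'$, and $\dist(1,n')>rk$. Subsystem~1 returns the same estimate for both, so one of them has squared error at least $\sigma_1^2$ at time $k$. Both have squared norm at most $3\sum_i\sigma_i^2\leq3\kappa\sigma_{n'}^2$. Consequently,
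\[
(1-1/\kappa)^{rk+1}\leq3\kappa C\rho^k.
\]
Take $k$th roots and let $k\to\infty$. Bernoulli's inequality gives $1-r/\kappa\leq(1-1/\kappa)^r\leq\rho$.
\end{proof}

\begin{remark}
Problem \eqref{mhe} is convex for linear plants and may be nonconvex otherwise. The proofs use optimality only in Proposition~\ref{pr:cost}, so any feasible point whose cost does not exceed that of the true trajectory is sufficient. We bound the size of the local problems, not the time needed to solve them. For a small, strongly coupled network, the clusters required by \eqref{design} may cover most of the plant.
\end{remark}

\section{Concluding Remarks}
We proved robust exponential stability of a non-iterative DMHE scheme for exponentially detectable nonlinear plants with Lipschitz couplings and convex state constraints. The linearity, the absence of noise, and the coupling and spectral conditions of \cite[Theorem~1]{liyin} are replaced by a design inequality on the window and the partitions. For bounded-degree graph classes, clusters of size independent of the network always suffice exactly when the class is uniformly locally amenable. On other classes, the obstruction applies to every estimator of bounded range.

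The lower bounds are worst-case statements and use nonlinear output maps. They do not exclude size-independent estimation of particular plants, such as linear ones, on expanders. Hard constraints on the disturbances and guarantees for local optimization methods remain to be studied.

\end{document}
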